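# Scrambled Hadamard Matrices Polarize the Rényi Information Dimension of All Stationary Ergodic Mixture Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haghighatshoar and Abbe proved that the Hadamard transform polarizes the Rényi information dimension (RID) of i.i.d. discrete-continuous mixtures. We remove independence by scrambling the matrix, that is, by permuting its rows and columns and changing column signs. First, one fixed sequence of scrambled Hadamard matrices polarizes every mixture source whose continuous entries have a joint density and occupy a stationary ergodic set of positions. No mixing condition is needed. Second, for any given countable mixture of analytic images of continuous vectors, almost all scramblings of any Hadamard matrix of order $N$ leave an unpolarized mass within $\mathrm{polylog}(N)$ of the minimum over all invertible real matrices. For i.i.d. mixtures with RID in $(0,1)$, this mass drops from $\Omega(N^{0.72})$ to the optimal $\Theta(\sqrt N)$. We deduce matching bounds on the RID lost in single and two terminal analog compression. All sources are assumed to have an integer part of finite entropy. The matrices are obtained by random choice, and decoding is not addressed.**

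***Index Terms*—Rényi information dimension, Polarization, Sources with memory, Hadamard matrices, Analog compression, Distributed analog compression.**

## I. Introduction

### A. Analog to analog compression

Linear analog to analog (A2A) compression asks how few linear measurements retain the information in a random real signal. For memoryless discrete-continuous mixtures, Wu and Verdú [2] identified the optimal rate as the RID. Haghighatshoar and Abbe [1] then showed that, after a Sylvester–Hadamard transform of such a source, the successive conditional RIDs follow the erasure recursion of Arıkan [3]. Most of them therefore approach 0 or 1. A related construction appears in [4]. Yuan et al. [5] proved polarization of the MAP error probability, again for i.i.d. nonsingular sources. Sources on compact groups are treated in [6].

The theorem of [1] has two limitations. It needs independence: the recursive transform in its proof already fails for a source of period four (Remark 1). It is also slow: by [7], the total distance of the $N$ conditional RIDs from $\{0,1\}$ is $\Omega(N^{0.72})$.

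We address both by replacing the Hadamard matrix with an equivalent one. Its entries are still $\pm1$, and in the Sylvester case it is still applied in $O(N\log N)$ operations. Theorem 2 gives a single sequence of matrices for all stationary ergodic mixture sources. Theorem 3 determines the polarization pattern up to a polylogarithmic shift, and shows that it is optimal, for any given source in a much larger class. That class allows linear and nonlinear relations among the coordinates.

Over finite alphabets, polarization with memory was proved under mixing assumptions by Şaşoğlu and Tal [8]. Dependent analog sources have been compressed with Gaussian or generic real matrices [9], [10]. Our pattern reduces in the i.i.d. case to a binomial tail, which Pfister and Urbanke [11] obtained from Reed–Solomon kernels over large finite fields.

The proofs rest on two propositions. The first says that $k+\mathrm{polylog}(N)$ rows of a scrambled Hadamard matrix are very likely to be injective on any given $k$-dimensional subspace. The closest earlier results are the asymptotic freeness theorem of Anderson and Farrell [12], which gives the rank up to $o(N)$, and the embeddings of [13], [14], which are nearly isometric but use more rows by a multiplicative factor. The second says that one random interleaver makes all stationary binary processes pass a given Lipschitz test at once.

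### B. Notations and preliminaries

We write $[n]=\{1,\dots,n\}$, which is empty for $n\le0$, and $[x]_q=\lfloor qx\rfloor/q$ componentwise. The first $m$ rows of a matrix $A$ form $A^m$. The operator norm is $\|\cdot\|$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

Throughout, $H_N$ is any $\pm1$ matrix with $H_NH_N^T=NI$. A *scrambling* of $H_N$ is
$$G=RH_N\Sigma,$$
where $R$ is a uniform permutation matrix and $\Sigma$ is an independent uniform signed permutation matrix. RIDs are computed with $G$ held fixed. We assume that $N$ exceeds a suitable absolute constant, and set
$$t=\lceil\ln^{126}N\rceil,\qquad \eta=e^{-\ln^2N}.$$
The exponent 126 is not optimized.

## II. Rényi information dimension

As in [1], let $d(X|Y)=\lim_{q\to\infty}H([X]_q|Y)/\log_2q$. We use Rényi's theorem [15] that a bounded random vector with a density on $\mathbb R^r$ has RID $r$.

**Definition 1.** A random vector $X$ with $H(\lfloor X\rfloor)<\infty$ belongs to the class $\mathcal A$ if $X=\varphi_\tau(U)$, where

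- $\tau$ is a discrete random variable;
- each $\varphi_\tau$ is real analytic on an open subset of some $\mathbb R^{r_\tau}$, with $r_\tau=0$ allowed;
- given $\tau$, the vector $U$ has a density on that set.

The random subspace $T=\operatorname{range}D\varphi_\tau(U)$ is the *tangent space*, and $K=\dim T$ is the *local dimension*.

This class contains the space $\mathcal L$ of [1], which consists of linear images of independent nonsingular variables of finite variance. It also contains, for example, products of Gaussian matrices of low rank.

**Definition 2.** A *mixture vector* has the form $X_i=\Theta_iU_i+(1-\Theta_i)V_i$, $i\in[N]$, with $H(\lfloor X\rfloor)<\infty$. Here $\Theta\in\{0,1\}^N$ and $V$ are discrete with an arbitrary joint law, and $(U_i:\Theta_i=1)$ has a joint density given $(\Theta,V)$. A *stationary ergodic mixture source* is a process for which every $X_1^N$ is a mixture vector and $(\Theta_i)_{i\ge1}$ is stationary and ergodic.

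A mixture vector lies in $\mathcal A$. Its tangent space is the coordinate subspace on $\{i:\Theta_i=1\}$, so $K=\sum_i\Theta_i$.

The rank formula of [1] extends from $\mathcal L$ to $\mathcal A$.

**Theorem 1.** *For $X\in\mathcal A$ and matrices $A,B$, with $[A;B]$ their vertical concatenation,*
$$d(AX|BX)=\mathbb E\{\dim[A;B]T-\dim BT\}.$$
*In particular, $d(X)=\mathbb EK$.*

## III. Main results

### A. Polarization of the Rényi information dimension

Let $X\in\mathcal A$ have length $N$, let $A$ be invertible, and put $Z=AX$. The *pattern* and the *unpolarized mass* are
$$I_A(i)=d(Z_i|Z_1^{i-1}),\qquad u(A,X)=\sum_{i=1}^N\min\{I_A(i),1-I_A(i)\}.$$
Polarization means $u=o(N)$.

**Theorem 2** (Universal RID polarization)**.** *There is a sequence $\epsilon_N\to0$ such that, for every $H_N$, the following holds with probability at least $1-\epsilon_N$ over $G$. Simultaneously for all mixture vectors in which $\Theta_1^N$ is a segment of a stationary process,*
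$$\frac1N\sum_{i=1}^N|I_G(i)-\mathbb P(K\ge i)|\le\epsilon_N.\tag{1}$$
*Fix one such $G_N$ for each $N=2^n$. Then every stationary ergodic mixture source satisfies*
$$\frac1N\sum_{i=1}^N\big|I_{G_N}(i)-\mathbf 1\{i\le Nd(X_1)\}\big|\to0.\tag{2}$$

**Theorem 3** (Optimal speed)**.** *Let $X\in\mathcal A$ have length $N$, and let $\kappa=\min_m\mathbb E|K-m|$.*

1) *Every invertible real matrix $A$ has $u(A,X)\ge\kappa$.*
2) *With probability at least $1-\eta$ over $G$,*
$$\mathbb P(K\ge i+t)-\eta\le I_G(i)\le\mathbb P(K\ge i-t)+\eta\quad\text{for all } i,\tag{3}$$
$$\sum_{i=1}^N|I_G(i)-\mathbb P(K\ge i)|\le2t+1,\tag{4}$$
*and $u(G,X)\le\kappa+2t+1$.*
3) *With probability at least $1-(N+1)\eta$, the conclusions of 2) hold simultaneously for all mixture vectors with exchangeable $\Theta$, including all i.i.d. ones.*

Thus, along Hadamard orders, a sequence of sources in $\mathcal A$ can be polarized by invertible linear maps exactly when $\kappa=o(N)$, and scrambled Hadamard matrices then do it. For an i.i.d. mixture with RID $\delta\in(0,1)$, $K$ is binomial and
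$$u(G,X)\sim\sqrt{2N\delta(1-\delta)/\pi}.$$
Both the order and the constant are optimal.

**Remark 1.** Let $\tilde H_{2N}$ be obtained by replacing each row $h$ of $\tilde H_N$ with $(h,h)$ and $(h,-h)$, as in [1]. Let $\Theta$ be $1100\,1100\cdots$ with a uniform phase. For $N=4$, the rows that increase the rank on $T$ are $\{1,3\}$ for two phases and $\{1,2\}$ for the other two. The pattern is therefore $(1,\frac12,\frac12,0)$. At later stages the two halves of $\Theta$ coincide, so each value is duplicated and $u=N/4$. Hence Theorem 2 fails for $\tilde H_N$. A periodic obstruction for binary sources appears in [8].

**Remark 2.** In part 2) of Theorem 3, the exceptional matrices must depend on the source. Given $A$, take $X=A^{-1}Z$ with $Z$ an i.i.d. mixture of RID $\frac12$. Then $I_A\equiv\frac12$.

For two terminals, let $X,Y\in\mathbb R^N$ with $(X,Y)\in\mathcal A$. Let $T_x,T_y$ be the projections of the tangent space $T$ on the two terminals, with dimensions $K_x,K_y$. Take independent scramblings $G_x,G_y$, and put $Z=G_xX$ and $W=G_yY$.

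**Theorem 4** (Multi terminal RID polarization)**.** *With probability at least $1-2\eta$, the patterns $d(Z_i|Z_1^{i-1})$ and $d(W_i|W_1^{i-1},Z_1^N)$ satisfy (3) and (4), with $K$ replaced by $K_x$ and by $K-K_x$ respectively.*

### B. Single terminal A2A compression

When $d(X)>0$, the $\epsilon$-REP condition of [1] reads $d(X|\Phi X)\le\epsilon\,d(X)$. We estimate its left side directly.

**Theorem 5.** *Let $X\in\mathcal A$ have length $N$.*

1) (Converse) *Every $\Phi$ with $m$ rows has $d(X|\Phi X)\ge\mathbb E(K-m)^+$.*
2) (Achievability) *With probability at least $1-\eta$, for all $m$,*
$$d(X|G^mX)\le\mathbb E(K-m)^++t\,\mathbb P(|K-m|<t)+N\eta.$$
3) (Universality) *Fix $\rho\in(0,1]$, and let $\Phi_N$ be the first $\lceil\rho N\rceil$ rows of $G_N$ from Theorem 2. Then $d(X_1^N|\Phi_NX_1^N)=o(N)$ for every stationary ergodic mixture source with $d(X_1)\le\rho$.*

### C. Multi terminal A2A compression

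Define
$$D(m_x,m_y)=\mathbb E\big\{K-\min(K,\ m_x+K_y,\ K_x+m_y,\ m_x+m_y)\big\}.$$

**Theorem 6.** *Let $(X,Y)\in\mathcal A$.*

1) (Converse) *Matrices with $m_x$ and $m_y$ rows satisfy $d(X,Y|\Phi_xX,\Phi_yY)\ge D(m_x,m_y)$.*
2) (Achievability) *With probability at least $1-(N+3)\eta$, for all $m_x,m_y$,*
$$d(X,Y|G_x^{m_x}X,G_y^{m_y}Y)\le D(m_x,m_y)+2t+1.$$

Suppose that $K/N$, $K_x/N$ and $K_y/N$ converge in probability to constants $d$, $d_x$ and $d_y$. The loss at rates $(\rho_x,\rho_y)$ is then $o(N)$ exactly when
$$\rho_x\ge d-d_y,\qquad\rho_y\ge d-d_x,\qquad\rho_x+\rho_y\ge d.$$
This extends the region of [1] beyond memoryless pairs. Truncations of one pair of matrices attain all of it, without time sharing.

## IV. Proof techniques

We derive the theorems from two propositions, which are proved in the appendices.

### A. Rényi information dimension

**Proof of Theorem 1:** Let $A$ have $a$ rows. Note that $H(\lfloor AX\rfloor)<\infty$. For any positive integer valued $\tau'$, conditioning first on $\min(\tau',M)$ gives
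$$I([AX]_q;\tau'|BX)\le\log_2M+H(\lfloor AX\rfloor)+a\,\mathbb P(\tau'\ge M)\log_2q.$$
Since $M$ is arbitrary, conditioning on a discrete variable does not change $d(AX|BX)$.

Fix $\tau$. By analyticity, the differentials of $B\varphi_\tau$ and $[A;B]\varphi_\tau$ have locally constant ranks $r_1\le r_2$ outside a closed null set. Near any other point, choose coordinates $y$ whose first $r_1$ entries are components of $B\varphi_\tau$ and whose next $r_2-r_1$ entries are components of $A\varphi_\tau$. On a small compact box, $B\varphi_\tau$ depends only on $y_1^{r_1}$, and $A\varphi_\tau$ only on $y_1^{r_2}$. Countably many boxes cover almost all of the domain. Let $\tau'$ record $\tau$ and the first box containing $U$.

Given $(\tau',BX)$, the vector $y_{r_1+1}^{r_2}$ almost surely has a density, and $AX$ is a bi-Lipschitz function of it. Such functions change quantized entropies by a bounded amount, so the conditional law of $AX$ has RID $r_2-r_1$. For $q\ge2$, its quantized entropy divided by $\log_2q$ is at most $a$ plus the entropy of its integer part. This bound is integrable, and dominated convergence finishes the proof. ∎

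### B. Polarization of the RID

For invertible $A$, define
$$J_A(T)=\{i:\dim A^iT>\dim A^{i-1}T\}.$$
This set has $\dim T$ elements, and Theorem 1 gives
$$I_A(i)=\mathbb P(i\in J_A(T)).\tag{5}$$
Call a subspace $T$ of dimension $k$ *typical* for $G$ if $[k-t]\subset J_G(T)\subset[k+t]$. For typical $T$ and every $m$,
$$\dim G^mT\ge\min(m,k)-t\,\mathbf 1\{|m-k|<t\}.\tag{6}$$

**Proposition 1.** *Every fixed subspace of $\mathbb R^N$ is typical for $G$ with probability at least $1-\eta^2$.*

For $\theta\in\{0,1\}^N$, let $\theta_s$ be its cyclic shift by $s$. For a map $\pi:[N]\to[N]$, let $\theta\circ\pi$ have entries $\theta(\pi(i))$.

**Proposition 2.** *For every $\epsilon\in(0,1)$ there is an integer $R_\epsilon$ with the following property. Let $f:\{0,1\}^N\to\mathbb R$ be 1-Lipschitz in Hamming distance, with average at most $\epsilon N$ over the vectors of each fixed weight. Let $\pi$ be a uniform permutation. With probability $1-o(1)$, uniformly in $f$, every $\theta$ has fewer than $R_\epsilon$ shifts $s$ modulo $N$ for which $f(\theta_s\circ\pi)>7\epsilon N$.*

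**Proof of Theorem 3:** For 1), let $S=\{i:I_A(i)>\frac12\}$. By (5),
$$u(A,X)=\mathbb E|J_A(T)\,\triangle\,S|\ge\mathbb E\big|K-|S|\big|\ge\kappa.$$

For 2), combine Proposition 1 with Fubini's theorem and Markov's inequality. With probability at least $1-\eta$ over $G$, the tangent space is typical with probability at least $1-\eta$. Then (3) follows from (5). The sum in (4) is at most
$$\mathbb E|J_G(T)\,\triangle\,[K]|\le2t+N\eta\le2t+1.$$
The bound on $u$ follows because $\sum_i\min\{\mathbb P(K\ge i),\mathbb P(K<i)\}=\kappa$.

For 3), apply the same argument to a uniform coordinate subspace of each dimension $k=0,\dots,N$. When $\Theta$ is exchangeable, the law of $T$ is a mixture of these $N+1$ laws. ∎

**Proof of Theorem 2:** Identify $\theta\in\{0,1\}^N$ with its coordinate subspace, and write $|\theta|$ for its weight. Generate $G$ by drawing a scrambling $G_0$ and permuting its columns independently, so that $J_G(\theta)=J_{G_0}(\theta\circ\pi)$ with $\pi$ uniform. Put
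$$f(\theta)=\tfrac12\big|J_{G_0}(\theta)\,\triangle\,[\,|\theta|\,]\big|.$$
An index $i$ lies in $J_{G_0}(T)$ exactly when some vector of $T$ is annihilated by the first $i-1$ rows but not by row $i$. So $J_{G_0}$ is increasing in $T$, and adding a one to $\theta$ adds exactly one index. Hence $f$ is 1-Lipschitz. By the preceding proof, with probability at least $1-(N+1)\eta$ its average at each weight is at most $t+1$.

Fix $\epsilon$, let $N$ be large, and take $\pi$ as in Proposition 2. For any stationary process, $\Theta_{s+1}^{s+N}$ has the law of $\Theta_1^N$. It also differs from the cyclic shift of $\Theta_1^N$ by $s$ in at most $s$ positions. Averaging over $0\le s<M=\lfloor\sqrt N\rfloor$, and using $f\le N$, gives
$$\mathbb Ef(\Theta_1^N\circ\pi)\le7\epsilon N+R_\epsilon N/M+M\le8\epsilon N.$$
By (5), the left side of (1) is at most $16\epsilon$. No estimate depends on the process or on $H_N$, so letting $\epsilon$ decrease slowly with $N$ proves (1).

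For an ergodic source, put $\delta=\mathbb P(\Theta_1=1)=d(X_1)$. The ergodic theorem gives
$$\sum_i|\mathbb P(K\ge i)-\mathbf 1\{i\le N\delta\}|=\mathbb E\big|K-\lfloor N\delta\rfloor\big|=o(N),$$
and (2) follows. ∎

**Proof of Theorem 4:** By Theorem 1, the two patterns have the form (5) for the subspaces $T_x$ and $\{y:(0,y)\in T\}$. These have dimensions $K_x$ and $K-K_x$. Apply the proof of Theorem 3 to each. ∎

### C. Single terminal A2A compression

**Proof of Theorem 5:** Theorem 1 gives $d(X|\Phi X)=\mathbb E\{K-\dim\Phi T\}$. Part 1) follows from $\dim\Phi T\le\min(m,K)$. Part 2) follows from (6), since atypical tangent spaces contribute at most $N\eta$. For part 3), use $d(X|G^mX)=\sum_{i>m}I_G(i)$ and (2). ∎

### D. Multi terminal A2A compression

**Proof of Theorem 6:** The loss equals $\mathbb E\{K-r\}$, where $r=\dim(\Phi_x\oplus\Phi_y)T$. Define
$$T'=\{x:(x,0)\in T\},\qquad T''=\{y:(x,y)\in T\text{ for some }x\in\ker\Phi_x\}.$$
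Let $a=\dim\Phi_xT_x$ and $b=\dim(\Phi_x\oplus I)T$. Rank-nullity gives
$$\dim T'=K-K_y,\quad b=K_y+\dim\Phi_xT',\quad\dim T''=b-a,\quad r=a+\dim\Phi_yT''.$$
Consequently,
$$a\le\min(m_x,K_x),\qquad b\le\min(m_x+K_y,K),\qquad r\le\min(a+m_y,b).$$
These inequalities prove the converse.

Now take $\Phi_x=G_x^{m_x}$ and $\Phi_y=G_y^{m_y}$. Suppose that $T_x$ and $T'$ are typical for $G_x$, and that the $N+1$ spaces $T''$, one for each $m_x$, are typical for $G_y$. By (6), each of the three inequalities is tight to within $t$. So $r$ is within $2t$ of the minimum in the definition of $D$.

The spaces $T''$ do not depend on $G_y$. By Proposition 1, the supposition fails with probability at most $(N+3)\eta^2$. Outside a set of matrices of probability $(N+3)\eta$, it therefore fails with source probability at most $\eta$. This adds at most $2N\eta\le1$ to the loss. ∎

## Appendix A: Proof of Proposition 1

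We eliminate coordinates one at a time and show that the orthogonal projector onto the remaining subspace stays spread out. The updates are the conditioning rules for determinantal measures [16]. Following a matrix through such random updates is in the spirit of localization schemes [17]. Notation is local to each appendix.

Put $L=\ln^3N$, so that $t=\lceil L^{42}\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^Ce^{-cL}$, for absolute constants $C,c>0$. Besides Hoeffding's inequality, we use two published bounds.

*Matrix Freedman inequality* [18]. Let $Y_i$ be symmetric martingale differences of order at most $N$. If $\|Y_i\|\le B$ and $\|\sum_i\mathbb E_{i-1}Y_i^2\|\le\sigma^2$ surely, then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge z\Big)\le2N\exp\Big(-\frac{z^2/2}{\sigma^2+Bz/3}\Big).$$
In particular, if $B\lesssim\sigma$, the sum has norm at most $L\sigma$ w.o.p.

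*Hanson–Wright inequality* [19]. For a vector $\varepsilon$ of independent uniform signs and a matrix $A$ with zero diagonal,
$$\mathbb P(|\varepsilon^TA\varepsilon|>z)\le2\exp\big(-c\min\{z^2/\|A\|_{\rm HS}^2,\ z/\|A\|\}\big).$$

Fix a subspace $T$ of dimension $k$, and put $\delta=k/N$ and $v=\delta(1-\delta)$. In the two lemmas below we assume $Nv\ge L^{40}$. For $n\ge n_*=\lceil L^{40}/v\rceil$, write
$$x=vn,\qquad\beta=L^5/\sqrt x\le L^{-15},\qquad\Lambda=L^5/\sqrt n=\beta\sqrt v.$$
For an orthogonal projector $P$ of order $n$, define
$$W=\frac{P-\operatorname{diag}P}{\sqrt v},\quad\alpha_a=\frac{P_{aa}-\delta}{v},\quad Q_{ab}=W_{ab}^2,\quad s_a=\sum_bQ_{ab}^2,\quad F=Q-\Pi,$$
where $\Pi=\mathbf 1\mathbf 1^T/n$. Since $0\preceq P\preceq I$ and $P^2=P$,
$$\|W\|\le\frac1{\sqrt v},\qquad w_a:=\sum_bQ_{ab}=\frac{P_{aa}(1-P_{aa})}v,\qquad|w_a-1|\le|\alpha_a|.\tag{7}$$
Call $P$ *flat* if, for all $a,b$,
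$$s_a\le\frac{L^2}n,\quad|W_{ab}|\le\Lambda,\quad|\alpha_a|\le\beta,\quad\|\alpha\|_2\le\frac{L^3}{\sqrt v},\quad\|F\|\le L^2\beta.\tag{8}$$

### A. The initial projector

Let $O=H_N\Sigma/\sqrt N$, with columns $o_i$.

**Lemma 1.** *W.o.p., the projector $P$ onto $OT$ satisfies, with $n=N$,*
$$|W_{ab}|\lesssim\sqrt{L/N},\quad s_a\lesssim L/N,\quad|\alpha_a|\lesssim\sqrt{L/x},\quad\|F\|\lesssim L^2/\sqrt x.$$

*Proof:* Passing to $T^\perp$ only changes the signs of $W$ and $\alpha$. So assume $\delta\le\frac12$, which gives $x\le k\le2x$. Let $M$ project onto $T$, and put $\mu_i=M_{ii}=\sum_lM_{li}^2$. By the symmetry of $\Sigma$, we may assume $\mu_1\ge\dots\ge\mu_N$. We have
$$P_{ab}=\sum_i\mu_iO_{ai}O_{bi}+\sum_{i\ne l}M_{il}O_{ai}O_{bl}.$$
Given the permutation in $\Sigma$, the second sum is a quadratic form in the signs. Its matrix has Hilbert–Schmidt norm at most $\sqrt k/N$ and operator norm at most $1/N$. So the sum is $O(\sqrt{Lk}/N)$ w.o.p.

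The first sum equals $\delta$ when $a=b$. When $a\ne b$, rows $a$ and $b$ of $H_N$ agree in exactly half of the columns. Pair each agreement with a disagreement, and swap the columns within each pair independently at random. This preserves the law of $O$, and Hoeffding's inequality bounds the sum by $O(\sqrt{Lk}/N)$ w.o.p.

The bounds on $W$ and $\alpha$ follow, and $s_a\le w_a\max_bQ_{ab}$. Since $Po_i=\sum_lM_{li}o_l$, Hoeffding's inequality also shows that the event
$$\mathcal E=\{\|Po_i\|_\infty\le\sqrt{L\mu_i/N}\text{ for all }i\}$$
holds w.o.p.

Any two distinct rows of $H_N\Sigma$ form a uniform pair of orthogonal sign vectors. Hence all off-diagonal entries of $\mathbb EQ$ are equal. By (7) and the sure bound $|\alpha_a|\le N$, its row sums are $1+O(\sqrt{L/x})$. Thus $\|\mathbb EQ-\Pi\|\lesssim\sqrt{L/x}$.

To bound $Q-\mathbb EQ$, reveal $o_1,o_2,\dots$, and let $\mathcal F_i$ be the resulting filtration. Choose $l\ge i$ and a sign $\varsigma$ uniformly. Form $O'$ by replacing $(o_i,o_l)$ with $(\varsigma o_l,\varsigma o_i)$. The law of $O'$ given $\mathcal F_i$ is the law of $O$ given $\mathcal F_{i-1}$. So the $i$th martingale difference is $Y_i=\mathbb E\{Q-Q'|\mathcal F_i\}$.

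Unless $O'=O$, we have $O'=(I-2yy^T)O$, where $y$ is $o_i$ or $(o_i-\varsigma o_l)/\sqrt2$. Therefore
$$P-P'=yz^T+zy^T,\qquad z=2Py-2(y^TPy)y.$$
Here $\|y\|_\infty\le\sqrt{2/N}$ and $y^TPy\le2\mu_i$. Thus $\|z\|_\infty\lesssim\sqrt{\mu_i}$ always, and $\|z\|_\infty\lesssim\sqrt{L\mu_i/N}$ on $\mathcal E$. The matrix $Q-Q'$ is the entrywise product of $W+W'$ with $(yz^T+zy^T)/\sqrt v$. By (7), its norm is at most $4\|y\|_\infty\|z\|_\infty/v$. Hence
$$\|Y_i\|\lesssim\frac{\sqrt{L\mu_i}}x\big(1+\sqrt N\,\mathbb P(\mathcal E^c|\mathcal F_i)\big).$$

Stop before step $i$ if $\mathbb P(\mathcal E^c|\mathcal F_{i-1})>N^{-2}$. By Markov's inequality, w.o.p. this never happens. Before stopping, $\mathbb P(\mathcal E^c|\mathcal F_i)\le2/N$, because $o_i$ has at most $2N$ equally likely values. The stopped differences thus have total squared norm $\lesssim Lk/x^2\lesssim L/x$. Freedman's inequality gives $\|Q-\mathbb EQ\|\lesssim L^{3/2}/\sqrt x$ w.o.p. ∎

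### B. Eliminating coordinates

Fix $\Sigma$ as in Lemma 1. Choose $\xi\in\{0,1\}^N$ uniformly among vectors of weight $k$. Remove the coordinates in an independent uniform order, and let $\Omega_n$ be the last $n$ of them.

Start with $V_N=OT$. When $j\in\Omega_n$ is removed, form $V_{n-1}$ as follows. If $\xi_j=1$, intersect $V_n$ with $\{y_j=0\}$. Then, in either case, delete coordinate $j$.

Let $P$ project onto $V_n$, and suppose $p=P_{jj}\in(0,1)$. By (7), this holds when $P$ is flat. The deletion is then injective, and $\dim V_{n-1}=\dim V_n-\xi_j$. Let $A$ be $P$ without row and column $j$, and let $z$ be column $j$ without entry $j$. The identities $A^2=A-zz^T$, $Az=(1-p)z$ and $\|z\|_2^2=p(1-p)$ show that the new projector is
$$A-\frac{\xi_j-p}{p(1-p)}zz^T.\tag{9}$$

**Lemma 2.** *W.o.p., the projector onto $V_n$ is flat for every $n_*\le n\le N$.*

*Proof:* Suppose that all projectors down to order $n$ are flat. Condition on the removed coordinates and their labels. The next coordinate $j$ is uniform in $\Omega_n$. The number of remaining ones is $\dim V_n=\operatorname{tr}P$, so
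$$\mathbb P(\xi_j=1|j)=\delta+v\bar\alpha,$$
where $\bar\alpha$ is the average entry of $\alpha$. Put $\gamma=(\xi_j-P_{jj})/(\sqrt v\,w_j)$. Direct computation gives
$$g_j:=\mathbb E\{\gamma|j\}=\frac{\sqrt v(\bar\alpha-\alpha_j)}{w_j},\qquad h_j:=\mathbb E\{\gamma^2|j\}=\frac{w_j+(\bar\alpha-\alpha_j)(1-2P_{jj})}{w_j^2}.$$
By (7) and (8),
$$|\gamma|\lesssim\frac1{\sqrt v},\quad|g_j|\lesssim\beta\sqrt v,\quad\|g\|_2\lesssim L^3,\quad h_j=1+O(\beta),\quad\|Q\|\le2.$$

Define increments on $\Omega_n$ by $\Delta W_{aa}=0$ and
$$\Delta\alpha_a=-\gamma Q_{aj}/\sqrt v,\qquad\Delta W_{ab}=-\gamma W_{aj}W_{jb}\quad(a\ne b).$$
Let $\Delta Q$ and $\Delta s_a$ be the changes caused by replacing $W$ with $W+\Delta W$. Put $\Delta F=\Delta Q-\Pi/(n-1)$. By (9), the new $\alpha$, $W$ and $F$ are obtained by adding these increments and restricting to $\Omega_{n-1}$. The new $s_a$ is at most $s_a+\Delta s_a$.

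We claim that each increment satisfies
$$\|\mathbb E\Delta\|\lesssim b/n,\qquad\|\Delta\|\lesssim\sigma,\qquad\|\mathbb E\Delta^2\|\lesssim\sigma^2/n,\tag{10}$$
with the following parameters.

| Quantity | $b$ | $\sigma$ |
|---|---|---|
| $\alpha_a$ | $L^4/\sqrt x$ | $L/\sqrt x$ |
| $W_{ab}$ | $L^4/\sqrt n$ | $L/\sqrt n$ |
| $F$ | $\beta$ | $\beta$ |
| $s_a$ | $1/n$ | $1/(Ln)$ |

*The vector $\alpha$.* Cauchy–Schwarz gives $n|\mathbb E\Delta\alpha_a|\le\sqrt{s_a/v}\,\|g\|_2$. Also $|\Delta\alpha_a|\lesssim\beta^2$ and $n\mathbb E(\Delta\alpha_a)^2\lesssim s_a/v$. This proves (10).

We also need a Euclidean bound. The vector $y=\alpha-\bar\alpha\mathbf 1$ satisfies $Qy=Fy$, and $n\mathbb E\Delta\alpha=Q\operatorname{diag}(w)^{-1}y$. Hence
$$n\|\mathbb E\Delta\alpha\|_2\lesssim(\|F\|+\beta)\|\alpha\|_2\lesssim L^5\beta/\sqrt v.\tag{11}$$

*The entries of $W$.* We have $\sum_jQ_{aj}Q_{jb}\le\sqrt{s_as_b}\le L^2/n$. This gives the second moment bound and, with Cauchy–Schwarz, the bound on the mean. Also $|\Delta W_{ab}|\lesssim\beta\Lambda\le1/\sqrt n$.

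*The matrix $F$.* Let $q_j$ be column $j$ of $Q$, and let $D_j$ be the diagonal matrix formed from column $j$ of $W$. Then
$$\Delta Q=-2\gamma D_jWD_j+\gamma^2(q_jq_j^T-D_j^4).$$
We use
$$\|D_j\|\le\Lambda,\quad\|q_j\|_2^2\le\Lambda^2,\quad\sum_jD_j^2\preceq2I,\quad\sum_jq_jq_j^T=Q^2.$$
First, $\|\Delta Q\|\lesssim\Lambda^2/v=\beta^2$. Next,
$$(D_jWD_j)^2\preceq\beta^2D_j^2,\qquad(q_jq_j^T-D_j^4)^2\preceq2\Lambda^2q_jq_j^T+2D_j^8.$$
Together with $\mathbb E\{\gamma^4|j\}\lesssim1/v$ and $(A+B)^2\preceq2A^2+2B^2$, these give $n\|\mathbb E(\Delta Q)^2\|\lesssim\beta^2$.

For the mean, every unit vector $y$ satisfies
$$\Big|\sum_jg_j\,y^TD_jWD_jy\Big|\le\|g\|_\infty\|W\|\sum_j\|D_jy\|_2^2\lesssim\beta.$$
Moreover, $\sum_jh_jq_jq_j^T=Q^2+O(\beta)$ and $\|\sum_jh_jD_j^4\|\lesssim\Lambda^2$. So $n\mathbb E\Delta Q=Q^2+O(\beta)$ in operator norm. By (7), $\|F\Pi\|\le\beta$, and by (8), $\|F\|^2\le\beta$. Therefore $Q^2=\Pi+O(\beta)$. The term $\Pi$ cancels in $n\mathbb E\Delta F$, and (10) follows because $1/n\le\beta^2$.

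*The sums $s_a$.* Let $z_b=W_{ab}^3$. Then $\|z\|_2\lesssim\Lambda^2$, so $\|Wz\|_\infty\lesssim\Lambda^2$ and $\|Wz\|_2\lesssim\Lambda^2/\sqrt v$. Expanding the fourth powers, and using $|\Delta W_{ab}|\lesssim\beta\Lambda$, gives
$$\Delta s_a=-4\gamma W_{aj}(Wz)_j+6\gamma^2Q_{aj}(Qq_a)_j+O(\beta\Lambda^2\gamma^2Q_{aj}).$$
The first term has size $\lesssim\beta\Lambda^2$, mean $O(\beta\Lambda^2/n)$ and second moment $\lesssim\beta^2\Lambda^4/n$.

The other two terms are $O(\Lambda^2\gamma^2Q_{aj})$. This quantity has maximum $\lesssim\beta^2\Lambda^2$ and mean $\lesssim\Lambda^2/n$, so these terms obey the same size and second moment bounds. Their mean, multiplied by $n$, is at most a constant times
$$q_a^TQq_a+\beta\Lambda^2\le w_a^2/n+\|F\|s_a+\beta\Lambda^2\lesssim1/n.$$
Since $\beta\Lambda^2\le L^{-5}/n$, this completes the proof of (10).

*Summing the increments.* Extend all increments by zero to $[N]$, and set them to zero from the first projector that is not flat. Each $b$ and $\sigma$ in the table is proportional to $n^{-1/2}$ or $n^{-1}$. Hence
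$$\sum_{n'>n}b(n')/n'\lesssim b(n),\qquad\sum_{n'>n}\sigma(n')^2/n'\lesssim\sigma(n)^2.$$
By Freedman's inequality and a union bound, w.o.p. each sum of centered increments over $n'>n$ is $O(L\sigma(n))$, for all $n$ and all entries.

Work on this event, and suppose that all projectors of order greater than $n$ are flat. Adding the initial values from Lemma 1, the means and the centered sums gives, at order $n$,
$$s_a\lesssim L/n,\quad|W_{ab}|\lesssim L^4/\sqrt n,\quad|\alpha_a|\lesssim L^4/\sqrt x,\quad\|F\|\lesssim L\beta.$$
Using (11) for the means also gives
$$\|\alpha\|_2\lesssim\sqrt n\,L^2/\sqrt x+L^5\beta/\sqrt v\lesssim L^2/\sqrt v.$$
Each bound improves on (8) by a factor of order $L$. So the projector of order $n$ is flat, and the lemma follows by induction. ∎

### C. Completing the proof

We first show that $k+t\le N$ uniformly chosen rows of $O$ are injective on $T$ w.o.p. Enlarge $T$ to a fixed subspace of dimension $k'=k+\lfloor t/2\rfloor$. Since $\min(k',N-k')\ge\lfloor t/2\rfloor$, both lemmas apply to it. Run the elimination down to $n=n_*$, where $x\le2L^{40}$, and assume the conclusion of Lemma 2.

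Select the $k'$ rows with $\xi_a=1$. All deletions were injective, so restriction to $\Omega_n$ identifies the kernel of these rows with a subspace of $V_n$ supported on
$$S=\{a\in\Omega_n:\xi_a=0\}.$$
If $S$ is empty, this kernel is zero. Otherwise, flatness gives $P_{aa}\le2\delta$ and $\delta|S|=\delta n(1-\delta-v\bar\alpha)\le2x$.

Consider any $r$-dimensional subspace of this kernel. Its projector has trace $r$ and diagonal entries at most $2\delta$. So the subspace is nonzero on at least $r/(2\delta)\ge r|S|/(4x)$ coordinates of $S$. Selecting one more row uniformly from $S$ therefore reduces the dimension with probability at least $r/(4x)$. After $\lfloor t/2\rfloor$ independent selections, the expected dimension is at most
$$N\big(1-1/(4x)\big)^{\lfloor t/2\rfloor}\le Ne^{-L}.$$
Thus the kernel is zero w.o.p.

Pad the selected rows at random to a set of size $k+t$. The construction of this set does not depend on $\Sigma$ and is invariant under relabeling the rows. The set is therefore uniform and independent of $\Sigma$. Hence $G^{k+t}$ is injective on $T$ w.o.p., which means $J_G(T)\subset[k+t]$. This inclusion is trivial when $k+t>N$.

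If $k>t$, apply the same result to $T^\perp$ and the last $N-k+t$ rows of $G$. Their kernel is the span of the first $k-t$ rows. W.o.p. this span meets $T^\perp$ only in zero, so those rows are linearly independent on $T$. Thus $[k-t]\subset J_G(T)$. Finally, $N^Ce^{-cL}\le\eta^2$ for large $N$. ∎

## Appendix B: Proof of Proposition 2

A direct union bound over all $2^N$ vectors is too costly. We instead split a family of shifts into its mean, which has a short description, and nearly orthogonal deviations, which are very unlikely to all fail the test. The two estimates adapt the martingale method of Maurey [20] and the entropy method of Marton [21]. Entropies here are in nats.

Let $F:[0,1]^N\to\mathbb R$ be the multilinear extension of $f$. Its partial derivatives are bounded by 1, so it is 1-Lipschitz in $\ell_1$. Fix an integer $r$, large in terms of $\epsilon$. For $\theta$ and distinct shifts $s_1,\dots,s_r$, write
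$$x_j=\theta_{s_j},\qquad a=\frac1r\sum_jx_j.$$
Call this family *homogeneous* if the numbers $\langle x_j,x_l\rangle/N$, $j\ne l$, lie in an interval of length $1/r$. By Ramsey's theorem with $r$ colors, there is $R_\epsilon$ such that any $R_\epsilon$ shifts contain a homogeneous family. It therefore suffices to show that, with probability $1-o(1)$, all homogeneous families satisfy
$$F(a\circ\pi)\le3\epsilon N,\tag{12}$$
$$\frac1r\sum_jf(x_j\circ\pi)\le F(a\circ\pi)+4\epsilon N.\tag{13}$$

**Proof of (12):** Put $q=r^{-1/2}$. Keep each one of $\theta$ independently with probability $q$ to obtain $\theta'$, and define entrywise
$$a'=\min\Big\{1,\frac1{rq}\sum_j\theta'_{s_j}\Big\}.$$
The shifts are distinct, so before truncation each entry has the corresponding entry of $a$ as its mean, and variance at most $1/(rq)$. Thus $\mathbb E\|a-a'\|_1\le Nr^{-1/4}$ and $\mathbb E|\theta'|\le qN$. By Markov's inequality, some $\theta'$ satisfies both
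$$|\theta'|\le3qN,\qquad\|a-a'\|_1\le3Nr^{-1/4}\le\epsilon N.$$
So every possible $a$ is within $\epsilon N$ of a fixed set of at most $N^re^{Nh(3q)}$ vectors, where $h$ is the binary entropy function.

For fixed $p\in[0,1]^N$, the value $\mathbb EF(p\circ\pi)$ is a convex combination of the fixed-weight averages of $f$. It is therefore at most $\epsilon N$. A transposition changes $F(p\circ\pi)$ by at most 2. Revealing $\pi$ one value at a time, Azuma's inequality gives
$$\mathbb P(F(p\circ\pi)>2\epsilon N)\le e^{-\epsilon^2N/8}.$$
For large $r$ we have $h(3q)<\epsilon^2/16$, and a union bound proves (12).

**Proof of (13):** Fix a homogeneous family. We first show that every probability law $\nu$ on $[N]$ satisfies
$$\frac1r\sum_j|\nu(x_j-a)|\le\frac{2(D(\nu)+2)}{\ln r},\tag{14}$$
where $\nu(\cdot)$ denotes expectation and $D(\nu)=\ln N-H(\nu)$.

For suitable signs $\omega_j$, the left side is $\nu(g)$ with $g=\frac1r\sum_j\omega_j(x_j-a)$. We have $|g|\le1$ and $g=\sum_jc_jx_j$, where $\sum_jc_j=0$ and $|c_j|\le2/r$. Subtracting a constant from every entry of the Gram matrix does not change $\|g\|_2^2$, so homogeneity gives $\|g\|_2^2/N\le8/r$. With $\lambda=\frac12\ln r$, convexity gives $e^{\lambda|g|}\le1+\sqrt r|g|$. The Gibbs variational inequality now yields
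$$\lambda\nu(g)\le D(\nu)+\ln\Big(\frac1N\sum_ie^{\lambda g(i)}\Big)\le D(\nu)+\ln(1+\sqrt8),$$
which proves (14).

For the moment, let $\pi$ be a uniform *map* from $[N]$ to $[N]$. Suppose that (13) fails with probability at least $e^{-3N}$, and condition on this failure. Then $H(\pi)\ge N\ln N-3N$.

Let $A_i$ be $a(\pi(i))$ rounded down to a multiple of $\epsilon$. Let $\nu_i$ be the law of $\pi(i)$ given the whole vector $A$ and $\pi(1),\dots,\pi(i-1)$. By the chain rule,
$$\sum_i\mathbb ED(\nu_i)=N\ln N-H(\pi|A)\le N\big(3+\ln(2/\epsilon)\big).$$
For large $r$, (14) then gives
$$\frac1r\sum_j\sum_i\mathbb E|\nu_i(x_j-a)|\le\epsilon N.\tag{15}$$

Starting from $F(A)$, replace $A_i$ with $x_j(\pi(i))$ for $i=1,\dots,N$ in turn. By multilinearity, step $i$ changes the value by $x_j(\pi(i))-A_i$ times a coefficient of modulus at most 1. That coefficient is determined by $A$ and $\pi(1),\dots,\pi(i-1)$. Since $|\nu_i(a)-A_i|\le\epsilon$,
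$$\mathbb E\{f(x_j\circ\pi)-F(A)\}\le\epsilon N+\sum_i\mathbb E|\nu_i(x_j-a)|.$$
Average over $j$, and use (15) and $|F(A)-F(a\circ\pi)|\le\epsilon N$. This gives
$$\mathbb E\Big\{\frac1r\sum_jf(x_j\circ\pi)-F(a\circ\pi)\Big\}\le3\epsilon N,$$
which contradicts the conditioning.

So (13) fails for a uniform map with probability less than $e^{-3N}$. A uniform map is a permutation with probability $N!/N^N\ge e^{-N}$. For a uniform permutation, the failure probability is therefore less than $e^{-2N}$. There are at most $2^NN^r$ families, and a union bound completes the proof. ∎
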